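# Entropic Affinities: When Can They Be Computed in Almost Linear Time?

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic affinities give each of $N$ data points its own Gaussian bandwidth, chosen so that its distribution over neighbors has perplexity $K$. The usual methods for computing them either take quadratic time or discard neighbors with no control of the error. We study the worst-case cost of computing all the bandwidths, when they exist, to inverse polynomial relative error. The points have $O(\log N)$-bit coordinates, ambient dimension $D=N^{o(1)}$ and doubling dimension $d$, and $3\le K=N^{\gamma+o(1)}$ with $\gamma<1$. The cost is governed by $\Delta=\log\binom{D+d}{d}$. If $\Delta=o(\log N)$, we compute the bandwidths and an accurate factorization of the full affinity matrix in time $N^{1+o(1)}$. If $\Delta=\omega(\log N)$ and $d=o(\log N)$, time $KN^{1+o(1)}$ suffices, and this exponent is optimal under the orthogonal vectors hypothesis. Under the same hypothesis, the exponent is 2 if $d$ is unrestricted and $D=\omega(\log N)$. The same threshold in $\Delta$ separates almost linear from conditionally quadratic time for the ordinary Gauss transform.

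---

Graph-based learning begins by turning distances into weights, and no single length scale suits a dataset whose density varies. Hinton & Roweis (2003) therefore proposed to fix the effective number of neighbors of each point and solve for its scale. Given $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^D$, let $r_{nm}=\|\mathbf x_n-\mathbf x_m\|$ and

$$p_{nm}(\beta)=\frac{e^{-\beta r_{nm}^2}}{\sum_{j\in I_n}e^{-\beta r_{nj}^2}},\qquad m\in I_n. \tag{1}$$

There are two conventions. Either $I_n=\{1,\dots,N\}$, or $n$ is removed from $I_n$ and $p_{nn}=0$, as in SNE and t-SNE. Let $H_n(\beta)$ be the entropy of (1). The precision $\beta_n=1/2\sigma_n^2$ solves

$$H_n(\beta_n)=\log K, \tag{2}$$

and $\mathbf P=(p_{nm}(\beta_n))$ is the matrix of *entropic affinities*.

Vladymyrov & Carreira-Perpiñán (2013) studied (2) and gave a root finder that in practice reaches nearly machine precision in a few iterations. Each iteration sums over a whole row, so the total cost is still quadratic. They noted that fast Gauss transforms had been used to select a single bandwidth, but that nothing comparable existed for one bandwidth per point. In practice each row is cut to a preset number of neighbors, such as $3K$ (van der Maaten, 2014). For large $K$ the data are also subsampled (de Bodt et al., 2022; LIMUNE, 2027). Both devices change the equation being solved.

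We ask when the untruncated equations can be solved accurately in almost linear time. There are three obstacles. Every row has a different, unknown scale. When $p_{nn}=0$, the denominator of (1) can be exponentially small, so a small absolute error is not enough. Finally, multipole expansions grow quickly with the ambient dimension, while in manifold learning only the intrinsic dimension is small.

We measure the intrinsic dimension as follows. A dataset has *doubling dimension* at most $d$ if each of its subsets can be split into $2^d$ parts of at most half its diameter. This always holds for $d=4D$ and for $d=\lceil\log_2N\rceil$. We take $d$ to be a positive integer no larger than these, and define

$$\Delta=\log\binom{D+d}{d},\qquad\text{so that}\qquad d\log\left(1+\tfrac Dd\right)\le\Delta\le d\log\left(e+\tfrac{eD}d\right).$$

**The problem.** The input consists of integers $b\ge\log_2(ND)$, $d$ and $3\le K\le N/2$, and of $N$ distinct points of $\mathbb Z^D$. The points have coordinates bounded by $2^b$ and doubling dimension at most $d$, and every equation (2) is assumed to have a root. The output is every $\beta_n$ with relative error at most $2^{-b}$.

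The *exponent* of the problem is the infimum of those $\alpha$ such that, for every constant $C$, the case $b=\lceil C\log_2N\rceil$ has a bounded-error algorithm running in time $O(N^\alpha)$.

**Main Theorem.** *Let $D$, $d$ and $K$ be functions of $N$, computable in time $O(N)$, with $D=N^{o(1)}$ and $3\le K=N^{\gamma+o(1)}$ for a constant $0\le\gamma<1$. Under either convention:*

*(a) If $\Delta=o(\log N)$, the exponent is $1$.*

*(b) If $\Delta=\omega(\log N)$ and $d=o(\log N)$, the exponent is $1+\gamma$.*

*(c) If $D=\omega(\log N)$ and $d$ is unrestricted, the exponent is $2$.*

*The upper bounds are deterministic and unconditional. The lower bounds in (b) and (c) assume the orthogonal vectors hypothesis, stated in section 3.*

Thus the cost is essentially $N$, $NK$ or $N^2$, and neither dimension alone decides which. Case (a) includes all data with $D=o(\log N)$, and all data with bounded $d$ and $D=N^{o(1)}$. When $D=2^{\sqrt{\log N}}$, the transition from $N$ to $NK$ occurs already at $d\asymp\sqrt{\log N}$.

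Section 1 proves that (2) is well conditioned and bounds the number of significant affinities. Section 2 gives the algorithms and section 3 the lower bounds. The notation $\tilde O$ hides a fixed polynomial in $D$ and $b$.

## 1. Conditioning and sparsity of entropic affinities

All distances between distinct points lie in $[1,\Phi]$, where $\Phi=2^{2b}$. Fix a row $n$ and put $\rho_n=\min_{m\in I_n}r_{nm}$, which is zero if $n\in I_n$. Define

$$t_m=\beta(r_{nm}^2-\rho_n^2),\qquad Z=\sum_{m\in I_n}e^{-t_m},\qquad S=\sum_{m\in I_n}t_me^{-t_m}.$$

As in Vladymyrov & Carreira-Perpiñán (2013),

$$H_n=\log Z+S/Z,\qquad -\beta H_n'=\operatorname{Var}(t), \tag{3}$$

where the variance is taken under (1). Hence $H_n$ decreases from $\log|I_n|$ to $\log\nu$, where $\nu$ counts the indices attaining $\rho_n$. A root exists exactly when $\nu\le K-1$.

Since $1\le Z\le N$, and $te^{-t}$ and $t^2e^{-t}$ are at most 1 for $t\ge0$, we have

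$$0\le S\le N,\qquad |\beta H_n'|\le N,\qquad |\beta p_{nm}'|=p_{nm}|t_m-S/Z|\le\sqrt N. \tag{4}$$

**Lemma 1.1.** *If $|H_n(\beta)-\log K|\le1/(4K)$, then $1/(4\Phi^2)\le\beta\le5\log N$ and*

$$|\log(\beta/\beta_n)|\le16\,\Phi^4N^5\,|H_n(\beta)-\log K|.$$

*Proof.* We have $H_n\ge\log Z\ge\log(5K/3)-\beta\Phi^2$, which gives the lower bound on $\beta$.

Let $\pi$ be the probability of the indices with $r_{nm}>\rho_n$. Binary entropy is at most $2\sqrt\pi$, so the chain rule gives
$$H_n\le\log(K-1)+(2+\log N)\sqrt\pi.$$
Also $H_n-\log(K-1)\ge3/(4K)\ge1/N$. Hence $\pi\ge N^{-4}$. Squared distances are integers, so $\pi\le Ne^{-\beta}$, which gives the upper bound on $\beta$.

For the same reason, and because $1-\pi\ge1/N$,
$$\operatorname{Var}(t)\ge\beta^2\pi(1-\pi)\ge1/(16\Phi^4N^5).$$
By monotonicity this holds on the whole interval between $\beta$ and $\beta_n$. Integrating (3) completes the proof. ∎

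A single row may have far more than $K$ significant entries, as happens for an outlier next to a large cluster. We show that the average row cannot. Let $\mathcal B(\mathbf x,R)$ be the set of data points within distance $R$ of $\mathbf x$. Let $r_n(\kappa)$ be the distance from $\mathbf x_n$ to the $\kappa$th nearest of the other points. The next lemma is a doubling version of the bounded overlap of nearest-neighbor balls (Miller et al., 1997).

**Lemma 1.2.** *For $1\le\kappa<N$ and $u\ge1$,*

$$\sum_{n=1}^N|\mathcal B(\mathbf x_n,u\,r_n(\kappa))|\le N\kappa\,(8u)^d(2b+1).$$

*Proof.* Fix $m$ and $0\le j\le2b$. Consider the points $\mathbf x_n$ whose ball contains $\mathbf x_m$ and for which $2^j\le r_n(\kappa)<2^{j+1}$. They form a set of diameter less than $u2^{j+2}$. It splits into at most $(8u)^d$ parts of diameter less than $2^j$. A part with more than $\kappa$ points would force $r_n(\kappa)<2^j$ for its members. Now sum over $j$ and $m$. ∎

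**Theorem 1.3.** *For $\ell\ge1$, at most $NKb\,2^{O(d)}(1+\ell/d)^{d/2}$ entries of $\mathbf P$ exceed $e^{-\ell}$.*

*Proof.* Put $\kappa=\lceil Ke^d\rceil$. The claim is trivial if $\kappa\ge N$. Otherwise $H_n(\beta)\ge\log\kappa-\beta r_n(\kappa)^2$, so

$$\beta_n\ge d/r_n(\kappa)^2. \tag{5}$$

Let $u=\sqrt{1+\ell/d}$. For any $\beta\ge d/r_n(\kappa)^2$, every point outside $\mathcal B(\mathbf x_n,u\,r_n(\kappa))$ has $t_m\ge\ell$. Apply Lemma 1.2. ∎

## 2. Fast computation of entropic affinities

Let $\ell=C_1b$ for a sufficiently large constant $C_1$. Suppose we can evaluate $Z$ and $S$ with error $O(\ell e^{-\ell})$ per term. By (3) and (4), we then know $H_n$ within $\varepsilon=e^{-\ell/2}$.

We bisect the bracket of Lemma 1.1 until the computed residual is at most $2\varepsilon$ or the bracket is shorter than $\varepsilon$. Every sign used before stopping is correct, and there are $O(b)$ steps. By Lemma 1.1 and (4), the result determines $\beta_n$ and row $n$ of $\mathbf P$ to the required accuracy. It remains to evaluate $Z$ and $S$ quickly.

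### 2.1. A hierarchy of cells

We use the net hierarchy of Krauthgamer & Lee (2004) and Beygelzimer et al. (2006). It consists of sets $Y_0\supseteq\dots\supseteq Y_{2b+1}$, where $Y_0$ is the dataset. Points of $Y_j$ are at least $2^j$ apart, and each point of $Y_{j-1}$ has a parent in $Y_j$ at distance less than $2^j$.

The *cell* of $\mathbf c\in Y_j$ is its set of descendants in $Y_0$. It lies within $2^{j+1}$ of $\mathbf c$. The cells of each level partition the data, and those of level 0 are singletons. For a data point $\mathbf x$, the cells of

$$\Lambda_j(\mathbf x,R)=\{\mathbf c\in Y_j:\|\mathbf x-\mathbf c\|\le R+2^{j+1}\}$$

cover $\mathcal B(\mathbf x,R)$.

**Lemma 2.1.** *The hierarchy can be built in time $\tilde O(N2^{O(d)})$. The set $\Lambda_j(\mathbf x,R)$ can be listed in time $\tilde O(2^{O(d)}(1+R/2^j)^d)$. All the balls of Lemma 1.2 can be listed in total time $\tilde O(N\kappa\,2^{O(d)}u^d)$.*

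*Proof.* By doubling, each node has $2^{O(d)}$ children and $|\Lambda_j|\le2^{O(d)}(1+R/2^j)^d$. The parent of a member of $\Lambda_j$ belongs to $\Lambda_{j+1}$. So these lists can be computed from the top down in the stated time.

Start with one point on all levels. To insert $\mathbf x$, use the lists with $R=0$ to find the least $j$ such that some $\mathbf c\in Y_j$ has $\|\mathbf x-\mathbf c\|<2^j$. Add $\mathbf x$ to $Y_0,\dots,Y_{j-1}$. Its highest copy has parent $\mathbf c$, and each other copy has parent $\mathbf x$. This preserves both defining properties.

If $2^{j+1}\le R$, then $\Lambda_j\subseteq\mathcal B(\mathbf x,2R)$. Otherwise $|\Lambda_j|\le2^{O(d)}$. Hence listing $\mathcal B(\mathbf x,R)$ costs $\tilde O(2^{O(d)}|\mathcal B(\mathbf x,2R)|)$. We find $r_n(\kappa)$ by trying $R=1,2,4,\dots$, and then list the required ball. Lemma 1.2, with $4u$ in place of $u$, bounds the total cost. ∎

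### 2.2. Certified truncation

**Theorem 2.2.** *The problem can be solved deterministically in time $\tilde O\big(NK\,2^{O(d)}(1+b/d)^{d/2}\big)$.*

*Proof.* Take $\kappa$ and $u$ from the proof of Theorem 1.3. If $\kappa\ge N$, sum over all pairs. Otherwise list the balls $\mathcal B(\mathbf x_n,u\,r_n(\kappa))$. A trial value of $\beta$ below the bound (5) is known to be too small. For any other trial value, the terms outside the ball have $t_m\ge\ell$ and may be omitted. ∎

If $b=O(\log N)$ and $d=o(\log N)$, then $d\log(1+b/d)=o(\log N)$. This proves the upper bound in (b). Direct summation proves the one in (c).

### 2.3. Removing the dependence on the perplexity

**Theorem 2.3.** *For every integer $1\le q\le b$, the problem can be solved deterministically in time*

$$\tilde O\left(N\,2^{O(db/q)}\binom{D+q}{q}\right). \tag{6}$$

*Within this time one can also list the nonzero entries of matrices $\mathbf U,\mathbf V$ such that every entry of $\mathbf P-\mathbf U\mathbf V$ is at most $2^{-b}$ in absolute value.*

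In particular, approximate products with $\mathbf P$ and $\mathbf P^T$ have the same cost, even when $\mathbf P$ is dense.

*Proof.* We precompute two things, neither of which depends on $\beta$ or $K$. For each cell, with center $\mathbf c$, we store the moments $\sum_m(\mathbf x_m-\mathbf c)^{\mathbf i}$ over its members, for all multi-indices with $|\mathbf i|\le q+2$. We also list the balls $\mathcal B(\mathbf x_n,\sqrt2\,r_n(1))$. By Lemma 2.1, this fits within (6).

Put $\eta=\frac12e^{-4\ell/q}$ and evaluate the sums as follows.

> **Algorithm 1.** Evaluation of $Z$ and $S$
>
> **Input:** row $n$, trial precision $\beta$.
>
> 1. If $\beta\rho_n^2\ge\ell$, sum directly over the other points of $\mathcal B(\mathbf x_n,\sqrt2\,\rho_n)$ and return.
> 2. Set $R=\sqrt{2\ell/\beta}$. Let $j$ be the highest level with $2^{j+1}\le\eta R$, or 0 if there is none.
> 3. For each $\mathbf c\in\Lambda_j(\mathbf x_n,R)$, expand the Gaussian about $\mathbf c$ to degree $q$ and sum over the cell using its moments.
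> 4. If $n\notin I_n$, subtract the terms with $m=n$.

*Truncation.* Step 1 applies only if $\rho_n>0$, in which case $\rho_n=r_n(1)$. In both branches every omitted point has $t_m\ge\ell$.

*Expansion.* The expansion is exact at level 0. At other levels, put $\mathbf y=\mathbf x_n-\mathbf c$ and $\mathbf z=\mathbf x_m-\mathbf c$, so that $\|\mathbf z\|\le\eta R$. The entire function
$$\phi(\tau)=\exp\Big(-\beta\sum_{i=1}^D(y_i-\tau z_i)^2\Big)$$
satisfies $|\phi(\tau)|\le\exp(\beta\|\mathbf z\|^2(\operatorname{Im}\tau)^2)$. This is at most $e^{2\ell}$ on the circle $|\tau|=1/\eta$. By Cauchy's estimates, the Taylor polynomial of degree $q$ has error at most
$$e^{2\ell}\,\frac{\eta^{q+1}}{1-\eta}\le e^{-2\ell}$$
at $\tau=1$. Multiplying by $e^{\beta\rho_n^2}<e^\ell$ gives

$$\Big|e^{-t_m}-\sum_{|\mathbf i|\le q}u_{\mathbf i}\,\mathbf z^{\mathbf i}\Big|\le e^{-\ell}. \tag{7}$$

Each $u_{\mathbf i}$ is $e^{\beta\rho_n^2}$ times a product of $D$ one-dimensional Taylor coefficients, and does not depend on $m$. On the cell, $t_m$ is a quadratic polynomial in $\mathbf z$ with $|t_m|\le8\ell$. Multiplying (7) by $t_m$ approximates $t_me^{-t_m}$ within $8\ell e^{-\ell}$ by a polynomial of degree $q+2$. So the stored moments give both sums to the required accuracy.

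*Cost.* By Lemma 1.2 with $\kappa=1$, step 1 costs $\tilde O(N2^{O(d)})$ over all rows and all bisection steps. In step 3, either $j$ is the top level or $R/2^j\le4/\eta$. So the number of listed cells is at most $2^{O(d)}\eta^{-d}=2^{O(db/q)}$, and each costs $\tilde O(\binom{D+q}q)$. The moments are integers and all intermediate quantities have magnitude $2^{O(qb)}$. Arithmetic with $O(qb)$ bits therefore makes rounding negligible. This proves (6).

*Factorization.* Let $\mathbf V$ have one row for each cell and multi-index, holding the monomials $\mathbf z^{\mathbf i}$ of the members of that cell. Let row $n$ of $\mathbf U$ hold the coefficients $u_{\mathbf i}/Z$ at the computed precision. The rows of $\mathbf V$ for level 0 and $\mathbf i=\mathbf 0$ form an identity matrix, which accommodates the terms of steps 1 and 4. The error bound follows from (4) and (7). ∎

A monomial of degree at most $Jd$ is a product of $J$ monomials of degree at most $d$. Hence

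$$\binom{D+Jd}{Jd}\le e^{J\Delta}. \tag{8}$$

In case (a), take $J=\lceil\sqrt{(\log N)/\Delta}\,\rceil$ and $q=Jd$. Since $d=O(\Delta)$, we have $q\le b$ for large $N$. Then (6) becomes $\tilde O(Ne^{O(\sqrt{\Delta\log N})})=N^{1+o(1)}$, which proves (a).

Two other choices of $q$ apply at every precision. For fixed $D$, taking $q=b$ gives time $N\operatorname{poly}(b)$. For any $D\ge2$, taking $q=\lceil\sqrt{db/\log_2D}\,\rceil$ gives time

$$\tilde O\big(N\,2^{O(\sqrt{db\log D})}\big). \tag{9}$$

### 2.4. Linear systems and low precision

Here $b=O(\log N)$, $d=o(\log N)$ and $D=N^{o(1)}$. Form the lists of Algorithm 1 with $\eta=d/\ell$ instead. We call the resulting cells *coarse*. A row lists $2^{O(d)}(\ell/d)^d=N^{o(1)}$ of them, and on each,

$$\big|\beta r_{nm}^2-\beta\|\mathbf x_n-\mathbf c\|^2\big|\le4\beta\eta R^2=8d. \tag{10}$$

We drop any listed singleton farther than $R$ from $\mathbf x_n$.

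Many uses of the affinities require solving a Laplacian system. One example is the spectral direction for embeddings (Vladymyrov & Carreira-Perpiñán, 2012). This too can be done without forming $\mathbf P$.

**Proposition 2.4.** *In case (a), let $\mathbf L$ be the Laplacian of $\mathbf P+\mathbf P^T$, and let $N^{-C}\le\tau\le1$. Then $(\mathbf L+\tau\mathbf I)\mathbf f=\mathbf y$ can be solved to relative error $N^{-C}$ in expected time $N^{1+o(1)}$.*

*Proof.* We have $\mathbf f^T\mathbf L\mathbf f=\sum_{n,m}p_{nm}(f_n-f_m)^2$. Entries at most $e^{-\ell}$ contribute at most $\tau\|\mathbf f\|^2$ if $C_1$ is large. For rows handled by step 1, keep the larger entries as edges.

Consider a coarse cell $Q$ and the rows $n$ that list it. By (10), there are computable weights $a_n$ within a factor $2^{O(d)}$ of $p_{nm}$ for all $m\in Q\setminus\{n\}$. Put $a=\sum_na_n$. Then
$$\sum_n\sum_{m\in Q}a_n(f_n-f_m)^2=a|Q|\big(v_1+v_2+(\bar f_1-\bar f_2)^2\big).$$
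Here $\bar f_1,v_1$ are the mean and variance of $\mathbf f$ under the weights $a_n/a$, and $\bar f_2,v_2$ are those on $Q$.

Add a new vertex, joined to each such $n$ with weight $a_n|Q|$ and to each $m\in Q$ with weight $a$. Minimizing the energy of this star over the value at its center gives the same expression with the last term halved.

The resulting graph has $N^{1+o(1)}$ edges, with weights between $N^{-O(1)}$ and $N^{O(1)}$. Add $\tau$ to the diagonal of its Laplacian at the original vertices. The Schur complement $\mathbf F$ onto those vertices satisfies $\chi^{-1}\mathbf F\preceq\mathbf L+\tau\mathbf I\preceq\chi\mathbf F$, where $\chi=2^{O(d)}$.

Spielman & Teng (2014) solve a symmetric positive definite, diagonally dominant system with $s$ nonzeros, to relative error $\epsilon$ in the energy norm, in expected time $s\log^{O(1)}s\,\log(1/\epsilon)$. This lets us apply $\mathbf F^{-1}$, and Theorem 2.3 lets us apply $\mathbf L$, both to any inverse polynomial accuracy. The iteration
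$$\mathbf f\leftarrow\mathbf f+\chi^{-1}\mathbf F^{-1}\big(\mathbf y-(\mathbf L+\tau\mathbf I)\mathbf f\big)$$
contracts the error by $1-\chi^{-2}$ in the energy norm. So $N^{o(1)}$ iterations suffice. ∎

**Proposition 2.5.** *Let $b=O(\log N)$, $d=o(\log N)$, $D=N^{o(1)}$ and $\epsilon=N^{-o(1)}\le1$. Precisions with $|H_n-\log K|\le\epsilon$ for all $n$ can be found with high probability in time $N^{1+o(1)}$.*

*Proof.* Replace steps 3 and 4 by uniform sampling among the members of each coarse cell that belong to $I_n$. Within a cell, $0\le t_m\le8\ell$, and by (10) the terms $e^{-t_m}$ differ by a factor of at most $e^{16d}$.

Put $\epsilon'=\epsilon/(100\ell)$ and take $2^{O(d)}\epsilon^{-2}\ell^3$ samples per cell. By Hoeffding's inequality and a union bound, with high probability all evaluations of $Z$ and $S$ have errors at most $\epsilon'Z$ and $8\ell\epsilon'Z$. Since $S/Z\le\log N$, the entropy has error at most $\epsilon/3$. Bisect until the computed residual is at most $2\epsilon/3$. By (4), this takes $O(b)$ steps. ∎

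## 3. Lower bounds

In the *orthogonal vectors* problem, we are given two lists of $M$ binary vectors of length $\lceil c\log_2M\rceil$. We must decide whether some vector of the first list is orthogonal to some vector of the second. The *orthogonal vectors hypothesis* (OVH) states that for every $\delta>0$ there is a $c$ for which no bounded-error algorithm does this in time $O(M^{2-\delta})$. It follows from the randomized strong exponential time hypothesis (Williams, 2005).

A reduction must hide such an instance in data of low doubling dimension. It must also recover the answer from one root per row, at a prescribed perplexity. We build two datasets in which certain points see exactly the same distances unless there is an orthogonal pair.

### 3.1. Two nearly indistinguishable datasets

**Lemma 3.1.** *There is an absolute constant $g_0$ with the following property. Let $K\ge3$, $k\ge2$, $w\ge1$ and $g\ge g_0$ be integers, with either $k\le g$ or $g=g_0$. Put*
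$$G=2^g,\qquad\mu=\lfloor2K/3\rfloor,\qquad B=\lfloor G\mu/2^k\rfloor,$$
*and suppose that $B\ge1$ and*

$$2G\mu\lceil M/B\rceil^2\le N. \tag{11}$$

*From two lists of $M$ vectors in $\{0,1\}^{kw}$ one can construct, with success probability at least $0.99$, two sets $X^+,X^-$ of $N$ integer points in which every equation (2) has a root. They have doubling dimension $O(g)$, ambient dimension $D_0=O(g+k2^w)$ and coordinates of*
$$b_0=O\big(\log N+kw+(k/g)\log N\big)$$
*bits. The construction takes time $N\operatorname{poly}(D_0,b_0)$. The two sets share a set of marked points, and:*

*(i) if there is no orthogonal pair, every marked point has $\beta_n^+=\beta_n^-$;*

*(ii) otherwise, some marked point has $|\log(\beta_n^+/\beta_n^-)|\ge2^{-b_0}$.*

*Proof.* We use rational coordinates and rescale at the end. Rescaling does not change ratios of precisions.

*Sites.* Let $g'$ be the least square with $g'\ge32g$. Draw $G$ codewords uniformly from $\{0,1\}^{g'}/\sqrt{g'}$. By Hoeffding's inequality, their mutual distances all lie in $[1/2,1]$, except with probability $G^2e^{-g'/8}\le0.01$.

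Let $h=\lceil\log_G\mu\rceil\ge1$. Form $G\mu$ *sites* $\sum_{i=0}^h8^{-i}\mathbf c_i$, where $\mathbf c_0$ ranges over all codewords and $(\mathbf c_1,\dots,\mathbf c_h)$ over $\mu$ fixed tuples of codewords. Sites with the same $\mathbf c_0$ form a *group*. Two sites that first differ in digit $i$ are at distance between $8^{-i}/3$ and $(8/7)8^{-i}$. In particular, sites are at least $\zeta=8^{-h}/3\le1/24$ apart.

Split each list into $\lceil M/B\rceil$ batches of at most $B$ vectors. For each pair of batches, one from each list, make a *unit* as follows.

- Take a copy of the $G\mu$ sites. Label each with a vector of the first batch, using every vector at least once.
- Take a second copy, shifted by $A=3\lceil\sqrt{k/g}\,\rceil$ along a new axis. Give each vector of the second batch its own site in this copy, and discard the unused sites.

Place the units at multiples of $N$ along another new axis.

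*Points.* Cut each binary vector into $k$ blocks of $w$ bits. In $\mathbb R^{2^{w+1}}$, with basis vectors $\mathbf e$ indexed by $\{0,1\}^w\times\{0,1\}$, define for blocks $\mathbf a,\mathbf a'$
$$\mathbf u(\mathbf a)=\mathbf e_{(\mathbf a,1)},\qquad \mathbf v(\mathbf a')=\sum_{\mathbf z\in\{0,1\}^w}\mathbf e_{(\mathbf z,\,1[\mathbf z\cdot\mathbf a'=0])}.$$
Then $\|\mathbf u\|=1$, $\|\mathbf v\|^2=2^w$ and $\mathbf u(\mathbf a)\cdot\mathbf v(\mathbf a')=1[\mathbf a\cdot\mathbf a'=0]$.

Let $\xi$ be the largest power of two with $\xi^2k2^w\le\zeta^2/100$. For $1\le i\le k$, put $\lambda_i=1-i/(2k)$ if $k\le g$, and $\lambda_i=4^{-i}$ otherwise. We append $k2^{w+1}$ coordinates to the sites.

- A site labeled $(\mathbf a_1,\dots,\mathbf a_k)$ from the first list gives one *marked point*, with appended part $\xi(\mathbf u(\mathbf a_1),\dots,\mathbf u(\mathbf a_k))$.
- A site labeled $(\mathbf a'_1,\dots,\mathbf a'_k)$ from the second list gives a *cloud* of $2^{k-1}$ points, with appended parts $\xi(s_1\lambda_1\mathbf v(\mathbf a'_1),\dots,s_k\lambda_k\mathbf v(\mathbf a'_k))$. In $X^+$ we use the sign vectors $\mathbf s\in\{\pm1\}^k$ with $\prod_is_i=1$. In $X^-$ we use those with $\prod_is_i=-1$.

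By (11), this uses at most $3N/4$ points. The remaining points are fillers, at consecutive integers on the axis of the units and at distance at least $N$ from every unit. Each filler counts as its own site.

Appended parts have norm at most $\zeta/10$. So the distances from a marked point are as follows.

| Other point | Distance |
|---|---|
| marked, in the same group | at most $1/6$ |
| marked, in another group of the same unit | in $[1/3,\,6/5]$ |
| in a cloud of the same unit | in $[A,\sqrt{A^2+2}\,]$ |
| outside the unit | at least $N$ |

*Existence of the roots.* Only the convention $p_{nn}=0$ needs checking. The nearest neighbors of a marked point lie in its group, so there are fewer than $K$ of them. A filler has at most two. A cloud point has exactly one, obtained by flipping its last two signs, because the $\lambda_i$ strictly decrease.

*Doubling dimension.* A subset meeting two sites has diameter $R\ge\zeta$. Its sites lie in $\mathbb R^{g'+2}$ and split into $2^{O(g)}$ parts of diameter at most $R/4$. The corresponding parts of the subset have diameter at most $R/4+\zeta/5\le R/2$.

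If $k\le g$, a subset of one cloud has at most $2^g$ points. Otherwise, split it by the first sign on which its members disagree. Since $\lambda_i=4^{-i}$, both parts have at most half its diameter. So the doubling dimension is $O(g)$.

*Location of the roots.* Fix a marked point. For the rest of the proof write $t=\beta r^2$, without the shift by $\rho_n$. Formula (3) is unchanged and $Z\le N$. Note that $3\mu/2\le K\le3\mu$. We take $g_0$ large enough for the following inequalities.

At $\beta=\frac12\log G$, the marked points of the unit give
$$H\ge\log Z\ge\log\big((G\mu-1)G^{-18/25}\big)>\log K.$$

At $\beta=24\log G$, the point's own group has weight at least $(\mu/2)e^{-\beta/36}$, and the rest of its unit has weight at most $2G\mu e^{-\beta/9}$. So the rest of the unit has probability at most $4/G$. Points outside the unit have total probability at most $e^{-N}$. The chain rule over these three classes gives
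$$H\le\log\mu+O(G^{-1}\log G)<\log K.$$

Thus both roots lie in $[\frac12\log G,\,24\log G]$.

For $\beta$ in this interval, consider the mean squared distance under (1). The marked points of the unit contribute at most $36/25$. Its clouds contribute at most $(A^2+2)e^{-\beta(A^2-36/25)}\le0.01$, and all other points at most $0.01$. Hence, in both datasets,

$$S/Z\le2\beta. \tag{12}$$

*Proof of (i).* From a marked point to the points of any one cloud,

$$t=t_0-\sum_{i=1}^ks_i\theta_i\,1[\mathbf a_i\cdot\mathbf a_i'=0],\qquad\theta_i=2\beta\xi^2\lambda_i, \tag{13}$$

where $t_0$ does not depend on $\mathbf s$. If the two labels are not orthogonal, some indicator vanishes. Flipping the corresponding sign exchanges the two parity classes and preserves $t$. Such a cloud therefore contributes the same multiset of distances in $X^+$ and $X^-$. This proves (i).

*Proof of (ii).* Take a marked point with an orthogonal partner in its own unit, and fix $\beta=\beta_n^+$. Let $\nu^\pm$ be the counting measures of its values $t$ in $X^\pm$. For $0\le y\le1$, define $Z_y$, $S_y$ and $H_y=\log Z_y+S_y/Z_y$ using the measure $(1-y)\nu^-+y\nu^+$. Then

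$$\frac{dH_y}{dy}=\frac1{Z_y}\int\varphi\,d(\nu^+-\nu^-),\qquad\varphi(t)=(1+t-S_y/Z_y)\,e^{-t}.$$

Only clouds with an orthogonal label contribute. By (13) and the fundamental theorem of calculus, each contributes

$$\sum_{\mathbf s\in\{\pm1\}^k}\Big(\prod_is_i\Big)\varphi\Big(t_0-\sum_is_i\theta_i\Big)=\int_{\prod_i[-\theta_i,\theta_i]}(-1)^k\varphi^{(k)}\Big(t_0-\sum_iz_i\Big)\,d\mathbf z, \tag{14}$$

where
$$(-1)^k\varphi^{(k)}(t)=(1+t-S_y/Z_y-k)\,e^{-t}.$$

The vertices of the box correspond to cloud points of $X^+$ or $X^-$. So $t\ge\beta A^2$ throughout the box. By (12), $S_y/Z_y\le2\beta$, and therefore
$$t-S_y/Z_y\ge\beta(A^2-2)\ge\tfrac12\log G\cdot 7k/g\ge k.$$
Every integrand is thus at least $e^{-t}$, and different orthogonal partners cannot cancel. Keeping only the partner in the same unit gives

$$H^+(\beta)-H^-(\beta)\ge\frac1N\,e^{-\beta(A^2+2)}\prod_{i=1}^k2\theta_i. \tag{15}$$

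Since $k,g\le\log_2N$, we have $\beta(A^2+2)=O(\log N)$ and $\log(1/\zeta)=O((\log N)/g)$. Also
$$\theta_i=\Omega\big((g/k)\,\zeta^22^{-w}\lambda_i\big),\qquad k\log(k/g)\le k^2/g.$$
Finally, $\sum_i\log(1/\lambda_i)$ is $O(k)$ if $k\le g$, and $O(k^2)$ if $g=g_0$. So (15) is at least $N2^{-b_0}$ for some $b_0$ of the stated order. Since $H^+(\beta_n^+)=H^-(\beta_n^-)$, claim (ii) follows from (4).

The coordinates are $O(N^2)$ and have common denominator $8^h\sqrt{g'}\,\xi^{-1}\,2k\,4^k$. Rescaling therefore gives integers of the stated length. ∎

### 3.2. Proof of the lower bounds in the Main Theorem

Let $\alpha_*$ be the claimed exponent. There is nothing to prove if $\alpha_*=1$. Otherwise, suppose that time $O(N^\alpha)$ suffices for every $C$, where $1\le\alpha<\alpha_*$. Fix $0<\delta<\min(\alpha_*-\alpha,\,1-\gamma)$.

Take an orthogonal vectors instance with any constant $c$, and put $N=\lceil M^{2/(\alpha_*-\delta)}\rceil$. For the $k$ chosen below, pad the vectors with zeros to the least possible length $kw$. When $k\le g$, condition (11) follows from

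$$4G\mu+4^{k+1}M^2/(G\mu)\le N. \tag{16}$$

*Case (b).* Since $\Delta\le d\log(D+1)$, we have $d\to\infty$. Take $k=g=\lfloor c_0d\rfloor$, with $c_0>0$ small enough that the doubling dimension is at most $d$. The left side of (16) is at most $N^{\gamma+o(1)}+N^{1-\delta+o(1)}$, so (16) holds for large $N$.

The assumptions give $(\log N)/d\to\infty$ and $\log(D/d)=\omega((\log N)/d)$. Hence $w=o(\log(D/d))$, and $D_0=O(d2^w)\le D$.

*Case (c).* Take $k=\lceil\frac\delta4\log_2N\rceil$ and $g=\lfloor\log_2(N/8\mu)\rfloor$. For large $N$ we have $k\le g$, and the left side of (16) is at most $N/2+O(N^{1-\delta/2})$. Here $w=O(1)$, so $D_0=O(\log N)\le D$.

In both cases $b_0=O(\log N)$, with a constant depending on $c$. Pad the points to dimension $D$, solve $X^+$ and $X^-$ with $C$ large enough, and compare the precisions of the marked points. Constant repetition controls the error probability. This decides the instance in time $M^{2\alpha/(\alpha_*-\delta)+o(1)}$. The exponent is less than 2 and independent of $c$, contradicting OVH. ∎

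### 3.3. Further lower bounds

The square root in the exponent of (9) is necessary, even for bounded intrinsic dimension.

**Theorem 3.2.** *Assume OVH. There is an absolute constant $d_0$ such that no algorithm solves the problem with $d\le d_0$, for all $K$, $D$ and $b$, in time $N(Db)^{O(1)}2^{o(\sqrt{b\log D})}$.*

*Proof.* Apply Lemma 3.1 with $g=g_0$, $k=\lceil\sqrt{\log_2M}\,\rceil$, $K=2^{k+1}M$ and $N=2G\mu$. Then $B\ge M$, so (11) holds. We have $N=M^{1+o(1)}$, $\log D_0=O(\sqrt{\log M})$ and $b_0=O(\log^{3/2}M)$. Such an algorithm would decide orthogonal vectors in time $M^{1+o(1)}$ for every $c$. ∎

The *Gauss transform* problem gives a single rational $\beta>0$ of $O(b)$ bits and asks for all the sums $\sum_me^{-\beta r_{nm}^2}$ within $2^{-b}$. We define its exponent as before.

**Corollary 3.3.** *With $D$ and $d$ as in the Main Theorem, the Gauss transform has exponent 1 if $\Delta=o(\log N)$. Under OVH it has exponent 2 if $\Delta=\omega(\log N)$.*

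*Proof.* The almost linear bound is Algorithm 1 with $\rho_n=0$, and direct summation gives exponent at most 2.

For the lower bound, replace $d$ by $\lceil d/J\rceil$, where $J=\lfloor\sqrt{\Delta/\log N}\rfloor$. Then $d=o(\log N)$, and by (8) we still have $\Delta=\omega(\log N)$. Use the reduction of case (b), with $\beta=g$ before rescaling. Taking $\varphi(t)=e^{-t}$ in (14) shows that the sums at the marked points distinguish the two cases at inverse polynomial accuracy. So the exponent is at least $1+\gamma$ for every $\gamma<1$. ∎

By Proposition 2.5, high precision is essential in case (b). Under the convention of t-SNE, it is not essential in case (c).

**Proposition 3.4.** *Assume OVH. In case (c) with $p_{nn}=0$, the exponent remains 2 if we ask only for precisions with $|H_n-\log K|\le1/2$.*

*Proof.* Encode each bit in $\mathbb R^3$. For the first list use $1\mapsto\mathbf e_1$ and $0\mapsto\mathbf e_2$. For the second use $1\mapsto-\mathbf e_1$ and $0\mapsto\mathbf e_3$. The squared distance between the encodings of $\mathbf a$ and $\mathbf a'$ is a constant plus $2\,\mathbf a\cdot\mathbf a'$.

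Let $N=8M$. Draw $M$ normalized random sign vectors $\mathbf c_i$ of square length $O(\log N)$, so that with high probability their mutual inner products are at most $1/4$. Append $(0,N\mathbf c_i)$ to the $i$th encoding of the first list, and $(j/2M,\mathbf 0)$ to the $j$th of the second. Add $3N/4$ reference points, each the second-list encoding of the zero vector, with $(1+l/N^6,\mathbf 0)$ appended for $1\le l\le3N/4$. No point has more than two nearest neighbors, so all roots exist.

Consider a point of the first list. If it has no orthogonal partner, the reference points are closest to it, and their squared distances differ by at most $3N^{-5}$. Then $H_n(N^4)\ge\log(3N/4)-3/N>\log K+1/2$, so any valid output exceeds $N^4$.

If it has a partner, its nearest neighbor is unique, with a gap of at least $N^{-2}$ in squared distance. Then $H_n(N^3)=o(1)$, so any valid output is below $N^3$.

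The output therefore decides the instance. The dimension is $O(\log N)$, and rescaling gives $O(\log N)$-bit integers. ∎

## 4. Discussion

The expansion in section 2.3 descends from the fast Gauss transform of Greengard & Strain (1991). Strain (1991) extended it to given, variable scales in fixed dimension, with absolute error. Expansions by total degree about cluster centers are due to Yang et al. (2003). We add two ingredients. Lemma 1.2 shows that the evaluations for which absolute accuracy fails are cheap in total. Trading the degree against the number of cells then gives (6), a bound that holds uniformly over the unknown bandwidths.

Tree codes that exploit intrinsic dimension include those of Ram et al. (2009) and March et al. (2015). Their costs involve further quantities, such as expansion constants and the bandwidth, or numerical ranks. Sampling and hashing estimators (Backurs et al., 2018; Charikar et al., 2020) pay a power of the inverse error, and Proposition 2.5 uses the same sampling idea. One can also write (1) as softmax attention in dimension $D+1$. For fixed $D$, the algorithm of Gupta et al. (2025) then evaluates all rows at arbitrary temperatures in time about $N^{2-1/(D+1)}$. Theorem 2.3 takes time $N\operatorname{poly}(b)$ because it uses the fact that the queries are the data points. Proposition 2.4 combines our factorization with decompositions into bicliques (Alman et al., 2020) and preconditioners with auxiliary vertices (Gremban, 1996).

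Conditional hardness of kernel sums in high ambient dimension is known (Backurs et al., 2017; Alman et al., 2020; Alman & Guan, 2024), so case (c) is the expected answer. Encoding orthogonal vectors block by block is also an established device (Ahle et al., 2016). To our knowledge, the threshold $\log\binom{D+d}d$, the intermediate cost $NK$, and the lower bound in bounded doubling dimension are new.

Several questions remain. We do not determine the exponent when $\Delta=\Theta(\log N)$, or for restrictions $d=\Theta(\log N)$ between cases (b) and (c). Nor do we treat low precision for unrestricted data when self-affinities are included. In (b) and (c), the constant $C$ grows as the excluded exponent approaches the optimum. Our results are asymptotic, and we make no claim about running times in practice.

## 5. Conclusion

We have located the threshold for computing entropic affinities to inverse polynomial accuracy in almost linear time, for $O(\log N)$-bit data with $D=N^{o(1)}$. When $\log\binom{D+d}d=o(\log N)$, the bandwidths, products with the affinity matrix and regularized Laplacian systems all take almost linear time, whatever the perplexity. When this quantity is $\omega(\log N)$ and $d=o(\log N)$, certified truncation has the best exponent under OVH. For unrestricted data with $D=\omega(\log N)$, the same hypothesis shows that the quadratic cost of row-by-row root finding cannot be reduced by a power of $N$.
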